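# The Price of Asynchrony under Gradient Compression: One Master versus Many Relays

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous method does not know when gradients will finish or which packets will arrive. We ask whether, with limited bandwidth, it can compete with the best protocol that knows these events in advance. We study smooth non-convex stochastic optimization in high dimension, with a common data distribution, a target accuracy below the noise level, and timing independent of the samples.

When the workers talk directly to one master, the answer is yes. We give one double-pass compressed algorithm that, with logarithmically many bits in place of each bit, matches the worst-case accuracy of every protocol up to a constant. This holds for arbitrary encoders and every schedule of computations, delays and losses, unless the competing protocol has only a constant speedup over a single machine.

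When gradients pass through $m$ relays over lossy links without acknowledgments, the answer can be no. For an explicit loss pattern with $N$ new workers per round, relays that know the losses obtain a speedup of order $N$ by sending one vector each. If they do not know the losses and send $q$ bits per round, at least one vector each, the optimal speedup is $\min\{N,N/m+q\}$ up to logarithmic factors. With one vector per relay and a suitable $m$, the speedup in dimension $d\le N/4$ falls to $\widetilde O(\sqrt{Nd})$. If the relays neither interact nor store gradients, it falls to $\widetilde O(N^{2/3})$ even when $d>N$.

## 1 INTRODUCTION

We consider the stochastic optimization problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[F(x,\xi)], \tag{1}$$

where all workers draw $\xi$ from the same distribution. The function $f$ is $L$-smooth and possibly non-convex, its initial gap is at most $\Delta$, and stochastic gradients have variance at most $\sigma^2$. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

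Asynchrony deals with late workers, and compression deals with slow links. [Yan et al., 2021] asked whether one algorithm can benefit from both. Their Asynchronous Double Squeeze (A-DS) compresses in both directions and averages $M$ messages per update. It keeps the rate $O(1/\sqrt{MK})$ over $K$ updates when the staleness is $O(K^{1/4})$.

A rate in updates does not tell us whether the machines and links are used well. The right batch size and compression ratio for a worker depend on how many gradients it will finish and how many of its bits will arrive. An asynchronous method knows neither number. We therefore compare it with a protocol that knows all timing in advance and may use any code.

Our results assume that timing is independent of the samples. The lower bounds also need $\varepsilon^2\lesssim\min\{L\Delta,\sigma^2\}$ and a dimension at least $L\Delta/\varepsilon^2$ times a logarithmic factor. The contributions are as follows.

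- **One master.** We propose Rateless Double Squeeze (R-DS), which uses no information about speeds, delays or losses. Suppose that some protocol reaches accuracy $\varepsilon$ on a given schedule. Then R-DS reaches accuracy $O(\varepsilon)$ on that schedule with logarithmically more bandwidth, unless the protocol has only a constant speedup over a single machine (Theorem 5 and Corollary 6).
- **Relays.** No such algorithm exists once a gradient can reach the master along several routes. For $N$ new workers per round, unacknowledged uploads, an explicit loss pattern and $\varepsilon^2\lesssim\sigma^2/N$, we determine the optimal trade-off between bits and speedup up to logarithms. Short messages alone preserve linear speedup, and so do unknown losses alone. Together they can cost a polynomial factor (Theorem 7).

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $K_\varepsilon=L\Delta/\varepsilon^2$ and $n=\lceil d/2\rceil$, and assume $d\ge2$. The symbol $\widetilde O$ hides logarithmic factors.

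## 2 RELATED WORK

**Gradient compression.** Double-pass compression with error feedback was analyzed by [Tang et al., 2019], and lower bounds for worst-case compressors were given by [Huang et al., 2022]. The closest lower bounds to ours are [Tyurin, 2026a], for identical workers around a master, and [Tyurin, 2026b], for fixed symmetric networks. Both concern zero-respecting methods whose sparsifiers choose coordinates without looking at the data. The latter paper names arbitrary compressors and algorithms as an open direction. [Begunov and Tyurin, 2026] obtain faster rates under an additional structural assumption.

**Asynchronous distributed training.** [Mishchenko et al., 2022] analyze asynchronous SGD under arbitrary delays. Rennala SGD [Tyurin and Richtárik, 2023] is optimal under arbitrary computation dynamics when communication is free [Tyurin, 2025]. Shadowheart SGD [Tyurin et al., 2024] is optimal for fixed, known speeds and sparsified uploads. Its adaptive variant has a weaker guarantee. R-DS takes from these methods the ideas of discarding stale gradients and weighting compressed batches. Its uplink is related to the loss-tolerant quantizer of [Vargaftik et al., 2022]. Our schedules add bit counts to oracle graphs in the sense of [Woodworth et al., 2018].

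**Aggregation under failures.** Unknown topology and failures make it expensive to compute sums [Kuhn and Oshman, 2011, Chen et al., 2014]. Those results do not bound the cost of optimization, which need not compute any particular sum. [Wang et al., 2026] show that one method, stochastic Push-Pull, can lose linear speedup on time-varying graphs. Theorem 7(b) applies to every protocol that does not know the losses.

**Lower-bound techniques.** We build on the hidden chains of [Carmon et al., 2020, Arjevani et al., 2023]. Chains of weakly encoded dense vectors also occur in finite-sum lower bounds; see [Zhou, 2026] and its references. Our estimation bounds use the product structure of transcripts [Braverman et al., 2016], the Fisher information of short messages [Barnes et al., 2020], and the log-Sobolev inequality as in [Aras et al., 2019]. [Kim, 2026] also reduces bit-constrained optimization to mean estimation. The relay proof adapts the correlation bound of [Hadar et al., 2019] and the simultaneous-message argument of [Babai et al., 2003].

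Table 1: Results for a single master.

| Result | Timing | Links in the lower bound | Methods covered by the lower bound |
|---|---|---|---|
| A-DS | bounded staleness | no lower bound | no lower bound |
| [Tyurin, 2025] | arbitrary computation | free | zero-respecting |
| [Tyurin et al., 2024] | fixed, unequal | uplink | random sparsifiers, queries chosen by the master |
| [Tyurin, 2026a] | fixed, equal | both | zero-respecting, random sparsifiers |
| R-DS | arbitrary | both, with delays and losses | all |

## 3 RATELESS DOUBLE SQUEEZE

A *schedule* is a set of at most $H$ operations, where $H\ge2$. An operation is a gradient evaluation at a worker, an uplink packet from a worker, or a downlink packet to a worker. It has a start time and a later end time. The query point or packet content is chosen at the start, and the result arrives at the end.

An infinite end time represents a loss or a crash, and packets may overtake each other. Ties are broken in a fixed order, so we treat all finite times as distinct. The output is formed after the last finite time. Cutting a schedule at a deadline gives another schedule, so our results apply at every deadline.

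R-DS has an integer batch parameter $S\ge1$. Put

$$\kappa=\lceil\log_2d\rceil,\qquad B_\uparrow=\lceil d/\kappa\rceil,\qquad B_\downarrow=\lceil d/10\rceil .$$

### 3.1 Local View of R-DS

Each node numbers the packets that it sends. The uplink compressor is

$$Q[g]=\hat r\,\sqrt{\frac\pi2}\,\frac1\kappa\sum_{l=1}^{\kappa}\operatorname{sign}\langle a_l,g\rangle\,a_l . \tag{2}$$

Here $\hat r$ is an unbiased random rounding of $\|g\|$ to an adjacent multiple of $\sigma$. The vectors $a_l$ are standard Gaussian and are generated afresh for each packet from a shared seed. Thus $Q[g]$ is described by one integer and $\kappa$ signs.

The iterates lie on a fixed grid and are sent with a Reed–Solomon code. The $d$ integer coordinates are grouped into $B_\downarrow$ coefficients of a polynomial over a finite field with more than $H$ elements. Packet number $p$ carries the value of this polynomial at the $p$-th field element. Any $B_\downarrow$ packets determine the iterate.

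During round $k$, the master does the following.

- It fills every downlink packet with $k$, the packet number and a code symbol of $x_k$.
- It ignores uplink packets whose tag is not $k$ or whose count $b$ is zero. From each worker it keeps the $B_\uparrow$ packets with the largest counts, or all packets if there are fewer. Ties are resolved by arrival order.
- As soon as the kept counts sum to at least $B_\uparrow S$, it updates the model and starts round $k+1$.

Each worker holds a model copy, a sum $g$ and a count $b$, which is initially zero.

- After receiving $B_\downarrow$ packets of a round newer than its copy, it decodes that iterate and resets $g$ and $b$ to zero. It obtains $x_0$ in the same way and ignores evaluations started before then.
- It starts each evaluation at its copy. When the evaluation ends, if the copy has not been replaced and $b<S$, it adds the result to $g$ and increases $b$ by one.
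- It fills every uplink packet with the round of its copy, the packet number, $b$ and $Q[g]$.

### 3.2 Global View of R-DS

**Algorithm 1** Global view of R-DS

1. Set $x_0=0$.
2. For $k=0,1,\dots$, wait until the set $\mathcal P_k$ of kept packets satisfies $W_k:=\sum_{p\in\mathcal P_k}b_p\ge B_\uparrow S$. Then set
$$\widehat g_k=\operatorname{round}\Big(\frac1{W_k}\sum_{p\in\mathcal P_k}Q[g_p]\Big),\qquad x_{k+1}=x_k-\frac1{4L}\widehat g_k . \tag{3}$$
Each coordinate is rounded without bias to an adjacent multiple of $\sigma/\sqrt{Sd}$.
3. If $K$ updates were made, output a uniformly random element of $x_0,\dots,x_K$.

Integers have $C\Lambda$ bits, where $\Lambda=\log\big(HSd(1+L\Delta/\sigma^2)\big)$. Hence every packet has $O(\Lambda)$ bits. A worker flags an integer that overflows. If an update would use a flagged packet or would itself overflow, the master stops and outputs $x_0$.

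*Remark 1.* Apart from overflow, the sets $\mathcal P_k$ and all counts depend only on the schedule, $d$ and $S$. We write $K$ for the number of updates when integers have unbounded range.

**Lemma 1.** *Under Assumptions 2 and 3 below, with integers of unbounded range,*

$$\mathbb E[\widehat g_k\mid x_k]=\nabla f(x_k),\qquad \mathbb E[\|\widehat g_k\|^2\mid x_k]\le4\|\nabla f(x_k)\|^2+\frac{8\sigma^2}S. \tag{4}$$

## 4 CONVERGENCE AND OPTIMALITY ANALYSIS

Lemma 1 gives a rate in terms of $K$. The main work is to show that no other protocol can make substantially more progress. All proofs are in the supplementary materials.

### 4.1 Assumptions

**Assumption 1 (Smoothness and gap).** *$\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.*

**Assumption 2 (Stochastic gradient).** *Each evaluation returns $\nabla F(x,\xi)$ for a fresh independent sample. The result is unbiased and has variance at most $\sigma^2$, where $\sigma>0$.*

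**Assumption 3 (Timing).** *The schedule is fixed independently of the samples and of the protocol's randomness.*

In a *one-bit protocol*, each packet carries one bit. Longer messages correspond to several packets. Each query and each bit may be any measurable function of the whole schedule, a shared random seed, and the results that have reached the node. The output may depend on everything that any node has seen. This class includes local steps, error feedback, data-dependent compressors and personalized downlinks.

A protocol *guarantees* $\varepsilon$ if $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on every instance that satisfies Assumptions 1 and 2.

### 4.2 Preliminary Lemmas

We reduce optimization to a sequence of estimation problems. Each has a hidden location $w$ and a hidden direction $u$. Only queries near the location carry information about the direction.

Write $x=(y,z)$ with $z\in\mathbb R^n$. For $S>0$, put $\nu^2=C_0S/d$. A *test* on a time interval $I$ is the following experiment. Fix the seed and the results of all operations that start before $I$. Draw independent $u,w\sim\mathcal N(0,\mathbf I_n/n)$, and answer each query $x$ issued in $I$ by

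$$A(x)+\mu(x,w)+\Gamma(x,w)u+\nu\xi,\qquad \xi\sim\mathcal N(0,\mathbf I_d). \tag{5}$$

Here $A,\mu,\Gamma$ are any fixed measurable maps such that

$$\|\mu(x,w)\|\le C_1\|w\|,\qquad\|\Gamma(x,w)\|\le C_1,\qquad \Gamma(x,w)=0\ \text{ if }\|z-100w\|>24 .$$

The absolute constant $C_1$ is fixed in Section A.3, and $C_0$ is then chosen sufficiently large.

A query *hits* if $\|z-100w-u\|\le1/4$. An interval is *$S$-safe* for a protocol if, in every test on each of its subintervals, the probability of a hit is at most $1/2$.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose that a protocol makes at most $H$ queries, that time splits into at most $J$ intervals that are $S$-safe for it, and that $d\ge CJ\log(HJ)$. Then some instance satisfying Assumptions 1 and 2, with additive isotropic Gaussian noise, has*

$$\mathbb E\|\nabla f(\hat x)\|^2\ge2c_0\min\{L\Delta/J,\ \sigma^2/S\}.$$

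This lemma uses no property of the network. We next identify safe intervals for a single master.

An operation is *inside* $I$ if it starts and ends in $I$. An evaluation started in $I$ is *informed* if its worker has already received $B_\downarrow$ packets inside $I$. For an uplink packet $p$ inside $I$, let $b_p(I)$ be the number of informed evaluations that its sender finished before sending it. Let $W_i(I)$ be the sum of the $B_\uparrow$ largest such numbers for worker $i$, padded with zeros.

We call $I$ *lean* if every worker has at most $S$ evaluations inside $I$ and $\sum_iW_i(I)\le2B_\uparrow S$.

**Lemma 3.** *If $d\ge C\log H$, every lean interval is $S$-safe for every one-bit protocol.*

Let $K_1$ be the largest number of disjoint time intervals such that, inside each of them, some single worker has $S$ evaluations. It counts the batches that can be computed one after another without parallelism.

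**Lemma 4.** *Time splits into at most $K+K_1+1$ lean intervals.*

### 4.3 Convergence and Optimality Guarantees

**Theorem 5.** *Fix a schedule and an integer $S\ge1$. Under Assumptions 1–3, R-DS uses $O(\Lambda)$ bits per packet and satisfies*

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{10L\Delta}{K+1}+\frac{2\sigma^2}S. \tag{6}$$

*If $d\ge C(K+K_1+1)\log H$, every one-bit protocol has an instance satisfying the same assumptions on which*

$$\mathbb E\|\nabla f(\hat x)\|^2\ge2c_0\min\Big\{\frac{L\Delta}{K+K_1+1},\ \frac{\sigma^2}S\Big\}. \tag{7}$$

**Corollary 6.** *Let $\varepsilon^2\le\frac{c_0}2\min\{L\Delta,\sigma^2\}$, $d\ge CK_\varepsilon\log H$ and $S=\lfloor c_0\sigma^2/\varepsilon^2\rfloor$. If some one-bit protocol guarantees $\varepsilon$ on a schedule, then $K+K_1\ge c_0K_\varepsilon/2$. Consequently, at least one of the following holds:*

1. *R-DS, with $O(\Lambda)$ bits per packet, guarantees $C\varepsilon$ on that schedule.*
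2. *$K_1\ge c_0K_\varepsilon/4$.*

*Remark 2.* Suppose that each worker evaluates one gradient at a time. In the second case, the schedule contains $cL\Delta\sigma^2/\varepsilon^4$ evaluations that do not overlap in time. Up to a constant, this is all that serial SGD needs. Outside this case, knowledge of the future, stale gradients, error feedback and better encoders together gain at most a constant in worst-case error and a logarithm in bandwidth.

*Remark 3.* The bounds become explicit for fixed speeds. Let worker $i$ compute gradients back to back in $\tau_i$ seconds each. Let packets leave every $\tau_i^\uparrow$ and $\tau_i^\downarrow$ seconds on its two links, and arrive after $\lambda_i\ge\max\{\tau_i^\uparrow,\tau_i^\downarrow\}$ seconds. Define

$$t^*=\inf\Big\{t:\sum_{i:\ \tau_i+\lambda_i+d\tau_i^\downarrow\le t}\min\Big\{1,\frac t{d\tau_i^\uparrow}\Big\}\min\Big\{S,\frac t{\tau_i}\Big\}\ge S\Big\}. \tag{8}$$

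Every round of R-DS lasts between $t^*/(12\kappa)$ and $9t^*$. Under the conditions of Corollary 6, every one-bit protocol therefore needs time $cK_\varepsilon\min\{t^*/\log d,\ S\min_i\tau_i\}$. R-DS matches the first term up to logarithms, and SGD on the fastest worker matches the second.

## 5 AGGREGATION THROUGH RELAYS

R-DS relies on the master knowing where each gradient came from. Relays that forward sums can destroy this knowledge, since several of them may hold the same gradient.

### 5.1 The Relay Model

There are $m$ relays, where $m$ is a power of two and $2\le m\le N$. Put $\ell=\log_2(2m)$. A *block* is one of the $2m-1$ sets obtained by repeatedly halving $\{1,\dots,m\}$, including the whole set. The relays and the master share a public board. Each of $T$ rounds has three steps.

1. $N$ new workers read the whole board, and each evaluates one stochastic gradient at a point of its choice.
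2. Each worker $i$ sends its identity and its exact gradient to all relays, and leaves. The message reaches only a set $D_i$ of relays. These sets are independent of each other and of everything earlier. Each block has probability $1/(3m)$, and otherwise $D_i=\emptyset$.
3. The relays write at most $q$ bits in total on the board. The next speaker is determined by the board and the shared seed.

A protocol is *oblivious* if it is not told the sets $D_i$. It may know their distribution, and its relays may have unlimited memory. A protocol is *one-shot* if each relay writes a message of fixed length that does not depend on gradients from earlier rounds or on other messages of the current round. It may depend on the earlier board.

Expectations now include the sets $D_i$. Put $T_1=L\Delta\sigma^2/\varepsilon^4$, which is the order of the number of steps of serial SGD. A protocol that guarantees $\varepsilon$ in $T$ rounds has *speedup* $T_1/T$.

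### 5.2 Effect of the Message Length

**Theorem 7.** *Let Assumptions 1 and 2 hold and let $\varepsilon^2\le c_0\min\{L\Delta,\sigma^2/N\}$.*

*(a) Suppose that $q\ge Cmd\log(dT_1)$. Some one-shot protocol that is told the sets $D_i$ has speedup at least $cN$. Some oblivious protocol has speedup at least*

$$c\min\Big\{N,\ \frac Nm+\frac q{\log N}\Big\}.$$

*(b) If $d\ge CK_\varepsilon\log T_1$, every oblivious protocol has speedup at most*

$$C\min\Big\{N,\ \ell^4\Big(\frac Nm+q\Big)\Big\}.$$

*(c) Under the same condition on $d$, every oblivious one-shot protocol has speedup at most*

$$C\min\Big\{N,\ \ell^4\Big(\frac Nm+\frac qd\sqrt{\frac Nm+\ell}\Big)\Big\}.$$

*Remark 4.* Parts (a) and (b) agree up to logarithms. A single relay already gives speedup $N/m$. Beyond that, each additional useful gradient costs about one bit, however the relays interact.

*Remark 5.* Give each relay one quantized vector per round, so that $q\asymp md\log(dT_1)$. With known losses the speedup is of order $N$. With unknown losses, $N\ge4d$ and $m\asymp\sqrt{N/d}$, it is $\widetilde O(\sqrt{Nd})$.

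When $d>N$, interacting relays can afford to compare lists of identities, and (b) gives no separation. Part (c) still applies to one-shot relays, and gives $\widetilde O(N^{2/3})$ for $m\asymp N^{1/3}$. In both cases, unlimited messages restore speedup $N$, because the relays can forward everything.

## 6 CONCLUDING REMARK

Whether compression and asynchrony can be combined without loss depends on the network. In high dimension, with a single master and more than constant parallel speedup, not knowing the schedule costs at most a logarithmic factor in bandwidth. With redundant relays and unacknowledged uploads, it can cost a polynomial factor in time. These are worst-case results, and we report no experiments. We leave open whether the logarithmic factor is necessary, the optimal error on general schedules with $K_1\gg K$, and the correct exponent in Theorem 7(c).

# Supplementary Materials

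## A THEORETICAL PROOF

### A.1 Proof of Lemma 1

For a standard Gaussian vector $a$ and $g\ne0$, we have $\mathbb E[\operatorname{sign}\langle a,g\rangle a]=\sqrt{2/\pi}\,g/\|g\|$. Hence $Q$ is unbiased and

$$\mathbb E\|Q[g]\|^2\le\Big(1+\frac{\pi d}{2\kappa}\Big)\mathbb E\hat r^2\le3B_\uparrow(\|g\|^2+\sigma^2).$$

Condition on $x_k$ and write $g=\nabla f(x_k)$. The kept packets and their counts are deterministic. Each $g_p$ is a sum of $b_p\in[1,S]$ independent stochastic gradients at $x_k$. Thus $\widehat g_k$ is unbiased, and its sampling, compression and rounding errors are orthogonal.

Workers are independent, and each contributes at most $B_\uparrow$ packets. By the Cauchy–Schwarz inequality within each worker, the sampling variance is at most

$$\frac{B_\uparrow}{W_k^2}\sum_pb_p\sigma^2\le\frac{\sigma^2}S .$$

The compression variance is at most

$$\frac{3B_\uparrow}{W_k^2}\sum_p\big(b_p^2\|g\|^2+2b_p\sigma^2\big)\le3\|g\|^2+\frac{6\sigma^2}S .$$

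The rounding variance is at most $\sigma^2/(4S)$. Adding these bounds to $\|g\|^2$ gives (4). □

### A.2 Gaussian Estimates

**(G1)** If $u\sim\mathcal N(0,\mathbf I_n/n)$ and $a$ is fixed, then

$$\mathbb P(\|u\|>2)\le e^{-n/2},\qquad\mathbb P(\|u-a\|\le1/4)\le(\sqrt e/4)^n\le e^{-0.88n}.$$

The first bound is Gaussian concentration. The second follows by multiplying the volume of the ball by the largest density.

**(G2)** If $X\sim\mathcal N(0,v\mathbf I)$ and $\Pi$ takes at most $2^b$ values, then $\mathbb E\|\mathbb E[X\mid\Pi]\|^2\le2vb$.

To see this, let $a=\mathbb E[X\mid E]$ for an event $E$. Jensen's inequality gives $\mathbb P(E)e^{\|a\|^2/v}\le\mathbb Ee^{\langle a,X\rangle/v}=e^{\|a\|^2/(2v)}$. Hence $\|a\|^2\le2v\log(1/\mathbb P(E))$. Now average over the values of $\Pi$.

**(G3)** Suppose that at most $S$ Gaussian observations with covariance $v\mathbf I$ are shifted by adaptively chosen vectors of norm at most $b$. The likelihood ratio then has second moment at most $e^{Sb^2/v}$ under the unshifted law. This follows by integrating one observation at a time. The same quantity is its mean under the shifted law.

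**(G4)** Put $s=\nu/C_1$. Given $w$, an answer (5) can be simulated from one sample $Z=u+s\zeta$ with $\zeta\sim\mathcal N(0,\mathbf I_n)$. Return

$$A+\mu+\Gamma Z+(\nu^2\mathbf I-s^2\Gamma\Gamma^\top)^{1/2}\xi',$$

where $\xi'$ is a fresh standard Gaussian vector that we add to the seed.

**(G5)** Let $\Pi$ be a finitely valued function of independent samples $u+s\zeta_i$ and of independent randomness. Let $p_u$ be its law given $u$, and let $\bar p$ be the average of $p_u$ over $u\sim\mathcal N(0,\mathbf I_n/n)$. Suppose that, for every $u$,

$$\mathbb E_u\Big\|\mathbb E_u\Big[\sum_i\zeta_i\,\Big|\,\Pi\Big]\Big\|^2\le C'nS. \tag{9}$$

If $C_0\ge100C'C_1^2$ and $n\ge100$, then

$$\mathbb P\big(p_u(\Pi)>e^{n/5}\bar p(\Pi)\big)\le1/10. \tag{10}$$

Indeed, each $p_u(\pi)$ is smooth in $u$, and is positive for all $u$ or for none. Also $\nabla_u\log p_u(\Pi)=s^{-1}\mathbb E_u[\sum_i\zeta_i\mid\Pi]$. By (9), the second moment of this vector is at most $n^2/50$.

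The log-Sobolev inequality [Gross, 1975] states that a probability density $\varphi$ with respect to $\gamma=\mathcal N(0,\mathbf I_n/n)$ satisfies

$$\int\varphi\log\varphi\,d\gamma\le\frac1{2n}\int\|\nabla\log\varphi\|^2\varphi\,d\gamma .$$

Apply it to $\varphi(u)=p_u(\pi)/\bar p(\pi)$ and average over $\pi$. The variable $\iota=\log(p_u(\Pi)/\bar p(\Pi))$ then has mean at most $n/100$. Since $\mathbb P(\iota<-t)\le e^{-t}$, its positive part has mean at most $n/100+1$. Markov's inequality gives (10).

### A.3 Proof of Lemma 2

**The function.** Put $R=8J$. Split $y$ into blocks $y_1,\dots,y_R$ of dimensions $d_j\ge\lfloor(d-n)/R\rfloor$. Stage $j$ has parameters $u_j,w_j\sim\mathcal N(0,\mathbf I_n/n)$ and a uniform vector $v_j\in\{\pm d_j^{-1/2}\}^{d_j}$, all independent. Call the parameters *admissible* if every $u_j$ and $w_j$ has norm at most $2$.

Fix a smooth nondecreasing function $\alpha$ with $\alpha=0$ on $(-\infty,1]$, $\alpha=1$ on $[2,\infty)$ and $\alpha'\le2$. Define

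$$\chi(z)=1-\alpha(\|z\|),\qquad\rho_r(z)=\chi(z/r)z,\qquad\Psi(t)=\int_0^t\alpha(2|t'|)\,dt' .$$

The map $\rho_r$ is the identity on the ball of radius $r$ and vanishes outside radius $2r$. Its Jacobian has norm at most $5$. The function $\Psi$ vanishes on $[-1/2,1/2]$ and has slope $1$ for $|t|\ge1$. Let $h_r(z)$ equal $\|z\|^2/2$ for $\|z\|\le r$, and $r\|z\|-r^2/2$ otherwise.

Put $\eta=2^{-8}$ and $z_j=z-100w_j$. For $t\in\mathbb R^R$, let $\beta_j=\alpha(t_j)$, with $\beta_0=1$ and $\beta_{R+1}=0$. Define

$$\omega(t)=\rho_1\big((\beta_{j-1}(1-\beta_j))_{j=1}^R\big),$$

$$\phi_j(z,t_j)=h_{12}(z_j)-h_{12}(z)-\langle\rho_{12}(z_j),u_j\rangle-\eta\,\chi(8(z_j-u_j))\sin t_j,$$

$$G(t,z)=h_{12}(z)+\sum_{j=1}^R\omega_j(t)^2\phi_j(z,t_j)-\sum_{j=1}^R\beta_{j+1}\sin t_j .$$

We check below that $|\partial_{t_j}G|\le M_0-2$ for an absolute constant $M_0$ and all admissible parameters. With $r_0=44M_0/\eta$, set

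$$\bar f(y,z)=G(t,z)+\sum_{j=1}^R\Big[\frac\eta4h_{r_0}(y_j)-M_0\Psi(t_j)\Big],\qquad t_j=\langle\rho_{r_0}(y_j),v_j\rangle . \tag{11}$$

**Smoothness and gap.** Take admissible parameters, and let dots denote derivatives along a unit-speed line in $(t,z)$. Second derivatives are understood almost everywhere. The quantities $|\phi_j|,|\dot\phi_j|,|\ddot\phi_j|$ are at most $C$.

The first two derivatives of $\beta_{j-1}(1-\beta_j)$ are bounded by $C(|\dot t_{j-1}|+|\dot t_j|)$ and $C(\dot t_{j-1}^2+\dot t_j^2)$. Hence $\|\omega\|,\|\dot\omega\|,\|\ddot\omega\|\le C$. By the Cauchy–Schwarz inequality, $\sum_j\omega_j^2\phi_j$ and its first two derivatives are at most $C$ in absolute value.

The last sum in $G$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. This gives $M_0$ and shows that $\nabla G$ is $C$-Lipschitz.

Along a line in $y$, we have $|\dot t_j|\le5\|\dot y_j\|$ and $|\ddot t_j|\le C\|\dot y_j\|^2$. The partial derivatives in $t_j$ are bounded, so the chain rule shows that $\bar f$ is $C_2$-smooth for an absolute constant $C_2$. Since $h_r\ge0$ and $|t_j|\le2r_0$, we may enlarge $C_2$ so that $\bar f(0)-\inf\bar f\le C_2R$.

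**Large gradients.** For admissible parameters, we claim that

$$t_R<1\quad\Longrightarrow\quad\|\nabla\bar f(x)\|\ge\eta/4. \tag{12}$$

If some $\|y_j\|\ge r_0$, then $\|\nabla_{y_j}\bar f\|\ge11M_0-10M_0\ge1$. Otherwise, for every $j$,

$$g_j:=\langle\nabla_{y_j}\bar f,v_j\rangle=\tfrac\eta4t_j-M_0\Psi'(t_j)+\partial_{t_j}G .$$

If some $t_j\le-1$ or $t_j\in[1,2]$, then $g_j\le\eta/2-2\le-1$.

In the remaining case, every $\beta_j$ is locally constant and equals $0$ or $1$. Whenever $\beta_j=0$, we have $|t_j|<1$ and $\cos t_j>1/2$. Therefore

$$g_j\le\tfrac\eta4-\tfrac12\big[\beta_{j+1}+\eta\,\omega_j^2\,\chi(8(z_j-u_j))\big]. \tag{13}$$

This proves the claim if a zero in the sequence $(\beta_j)$ is followed by a one.

Otherwise, let $j\le R$ be the first zero. Then $\omega$ is the $j$-th basis vector. The $z$-gradient of the last term of $\phi_j$ has norm at most $16\eta=1/16$. There are three cases.

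- If $\|z_j\|\ge12$, then $\|\nabla_z\bar f\|\ge12-10-1/16$.
- If $\|z_j\|<12$ and $\|z_j-u_j\|\ge1/8$, then $\|\nabla_z\bar f\|\ge1/8-1/16$.
- If $\|z_j-u_j\|<1/8$, then (13) gives $g_j\le-\eta/4$.

This proves (12).

**Hiding the later stages.** Let $\bar f_j$ be (11) with $v_j,\dots,v_R$ replaced by zero. Then

$$\bar f_j(x)=\bar A(x)+\omega_j^2\big[h_{12}(z_j)-h_{12}(z)-\langle\rho_{12}(z_j),u_j\rangle\big],$$

where $\bar A$ and $\omega_j$ depend only on the stages before $j$. The function $\omega_j^2$ and its gradient in $y$ are bounded. Hence $\nabla\bar f_j+\nu\xi$ has the form (5), with $(u,w)=(u_j,w_j)$ and an absolute constant $C_1$. Moreover,

$$|t_k|<\tfrac12\ \text{ for all }k\ge j\quad\text{and}\quad\|z_j-u_j\|>\tfrac14\quad\Longrightarrow\quad\nabla\bar f(x)=\nabla\bar f_j(x). \tag{14}$$

Consider an auxiliary run with a counter $j$ that starts at $1$ and increases at each boundary between the safe intervals. When a query is issued, increase $j$ for as long as the query hits $(u_j,w_j)$. Then answer with $\nabla\bar f_j+\nu\xi$. Abort if $j$ exceeds $R$.

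When the counter takes a new value $j$, the pair $(u_j,w_j)$ is independent of the history. Until the next hit, the rest of the current interval is a test, with any pending query as its first query. So this value ends in a hit with conditional probability at most $1/2$.

Let $Y\le R$ be the number of values taken. At most $J$ of them do not end in a hit. Thus $\mathbb EY\le J+\mathbb EY/2$, and the run aborts with probability at most $2J/R=1/4$.

The run does not use $v_k$ while the counter is at most $k$. By Hoeffding's inequality, the probability that a given query is answered with counter at most $k$ and has $|t_k|\ge1/2$ is at most $2\exp(-d_k/(32r_0^2))$. The same bound holds for the event that the run does not abort and its output has $|t_R|\ge1/2$.

Take a union bound over these events and over inadmissible parameters. For $d\ge CJ\log(HJ)$, their total probability is at most $1/4$. Outside all the bad events, (14) shows that the auxiliary run equals the true run on $\bar f$, and (12) applies to the output. Hence some admissible choice of parameters gives $\|\nabla\bar f(\hat x)\|\ge\eta/4$ with probability at least $1/2$.

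**Scaling.** Apply this argument to the rescaled protocol, with

$$f(x)=\frac{C_2a^2}L\,\bar f\Big(\frac{Lx}{C_2a}\Big),\qquad F(x,\xi)=f(x)+a\nu\langle\xi,x\rangle,\qquad a^2=\min\Big\{\frac{L\Delta}{C_2^2R},\frac{\sigma^2}{C_0S}\Big\}.$$

Assumptions 1 and 2 hold, and $\mathbb E\|\nabla f(\hat x)\|^2\ge a^2\eta^2/32$. □

### A.4 Proof of Lemma 3

Subintervals of lean intervals are lean. It therefore suffices to consider one test on a lean interval $I$.

**The downlink.** Define a modified run by replacing $\Gamma$ with zero in every uninformed evaluation. It equals the original run unless one of its uninformed queries satisfies $\|z-100w\|\le24$.

Fix an uninformed query. Apart from the fixed past, it depends on fewer than $d/10$ received bits and on at most $S$ earlier answers at the same worker. All these answers are uninformed.

Fix a possible string of received bits and run this worker alone. If $\mu$ is replaced by zero, its query is independent of $w$. By (G1), it then satisfies $\|z-100w\|\le24$ with probability at most $e^{-0.88n}$. Now use (G3), the Cauchy–Schwarz inequality and a union bound over the strings. In the modified run,

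$$\mathbb P(\|w\|\le2,\ \|z-100w\|\le24)\le2^{d/10}e^{2C_1^2d/C_0}e^{-0.44n}\le e^{-d/10}$$

for large $C_0$. The two runs thus differ with probability at most $e^{-n/2}+He^{-d/10}$.

**The uplink.** In the modified run, fix $w$ and the noise of the uninformed evaluations. Simulate the informed evaluations by (G4), and fix the enlarged seed. Worker $i$ now holds a list $Z_i$ of at most $S$ samples $u+s\zeta$, ordered by completion time.

Let $\Pi$ list the uplink bits inside $I$ in order of sending. Bit $p$ is a function of earlier bits and of the first $b_p(I)$ samples of its sender. Every query of worker $i$ in $I$ is a function of $(\Pi,Z_i)$. The event $\Pi=\pi$ is an intersection of events $Z_i\in\mathcal A_i(\pi)$, so

$$p_u(\pi)=\prod_ip_{i,u}(\pi),\qquad p_{i,u}(\pi)=\mathbb P_u(Z_i\in\mathcal A_i(\pi)).$$

Fix $u$. Let $X_i$ be the sum of the vectors $\zeta$ of worker $i$. Then

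$$\mathbb E_u[X_i\mid\Pi]=s\nabla_u\log p_{i,u}(\Pi)=s\sum_{p\text{ sent by }i}\nabla_u\log\mathbb P_u(\Pi_p\mid\Pi_{<p}).$$

The summands are martingale differences. Therefore the vectors $\mathbb E_u[X_i\mid\Pi]$ are orthogonal in $L^2$.

Sort the numbers $b_p(I)$ of worker $i$ as $b^{(1)}\ge b^{(2)}\ge\cdots$, padded with zeros. Put $l_0=\lfloor\log_2B_\uparrow\rfloor\le\kappa$. Samples with index above $b^{(1)}$ do not affect $\Pi$.

For $0\le l<l_0$, consider the samples with indices in $(b^{(2^{l+1})},b^{(2^l)}]$. Fewer than $2^{l+1}$ bits read these samples. Given all other samples, those bits determine $\Pi$. By (G2) and Jensen's inequality, the conditional mean given $\Pi$ of this group's sum has second moment at most $4\cdot2^lb^{(2^l)}$. Since the $b^{(r)}$ are nonincreasing,

$$\sum_{l<l_0}2^lb^{(2^l)}\le2W_i(I).$$

The remaining samples number $b^{(2^{l_0})}\le2W_i(I)/B_\uparrow$. Their sum has second moment at most $2nW_i(I)/B_\uparrow\le2\kappa W_i(I)$. The Cauchy–Schwarz inequality over the groups gives

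$$\mathbb E_u\|\mathbb E_u[X_i\mid\Pi]\|^2\le16\kappa W_i(I)+4\kappa W_i(I).$$

By orthogonality and leanness, the left side of (9) is at most $40\kappa B_\uparrow S\le160nS$. So (10) holds.

**Private samples.** Fix a query of worker $i$. Define a reference law of $(u,\Pi,Z_i)$ as follows. Draw $u$ from its prior and, independently, $\Pi$ from $\bar p$. Then draw $Z_i$ from the mean-zero sample law conditioned on $\mathcal A_i(\Pi)$.

Under this law the query is independent of $u$, and it hits with probability at most $e^{-0.88n}$. If $\varphi_u$ is the density of $Z_i$ given $u$, the likelihood ratio of the true law to the reference law is

$$\frac{p_u(\Pi)}{\bar p(\Pi)}\cdot\frac{p_{i,0}(\Pi)}{p_{i,u}(\Pi)}\cdot\frac{\varphi_u(Z_i)}{\varphi_0(Z_i)} .$$

The first factor is common to all queries and is controlled by (10). The second has mean one under the true law, because $p_{i,0}\prod_{i'\ne i}p_{i',u}$ is a probability distribution. For $\|u\|\le2$, the third has mean at most $e^{4S/s^2}\le e^{n/10}$ by (G3).

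The probability that the query hits while all three factors are at most $e^{n/5}$ is at most $e^{0.6n-0.88n}$. Markov's inequality and a union bound now show that the original test has a hit with probability at most

$$\tfrac1{10}+2e^{-n/2}+H\big(e^{-d/10}+e^{-n/5}+e^{-n/10}+e^{-0.28n}\big).$$

This is at most $1/2$ when $d\ge C\log H$. □

### A.5 Proof of Lemma 4

Scan the schedule in time order. End the current interval whenever R-DS makes an update, or some worker finishes its $S$-th evaluation inside that interval. There are $K$ cuts of the first kind and at most $K_1$ of the second. Each worker has at most $S$ evaluations inside each resulting interval $I$.

The interval $I$ lies within one round $k$, so every downlink packet inside $I$ encodes $x_k$. Every informed evaluation is therefore made at $x_k$. An uplink packet inside $I$ with $b_p(I)\ge1$ has tag $k$ and count at least $b_p(I)$.

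It follows that $\sum_iW_i(I)$ is at most the master's total of kept counts in that round. Each arrival adds at most $S$ to this total, so it never exceeds $B_\uparrow S+S\le2B_\uparrow S$. □

### A.6 Proof of Theorem 5

First let integers have unbounded range. Smoothness and (4) give

$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\frac1{8L}\mathbb E\|\nabla f(x_k)\|^2+\frac{\sigma^2}{4LS}.$$

Sum over $k<K$ and use $\|\nabla f(x_K)\|^2\le2L(f(x_K)-\inf f)$. This yields

$$\sum_{k=0}^K\mathbb E\|\nabla f(x_k)\|^2\le8L\Delta+\frac{2K\sigma^2}S. \tag{15}$$

By (4) and (15), each integer $\hat r/\sigma$ and each grid coordinate of an iterate has second moment bounded by a fixed polynomial in $H,S,d$ and $1+L\Delta/\sigma^2$. There are at most $H+(H+1)d$ such integers. By Markov's inequality, all of them fit in $C\Lambda$ bits with probability at least $1-1/(H+1)$.

If the master stops because of overflow, its output has squared gradient norm at most $2L\Delta$. This adds at most $2L\Delta/(K+1)$ to the error and proves (6).

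Lemmas 2–4 with $J=K+K_1+1\le2H+1$ prove (7). □

### A.7 Proof of Corollary 6 and Remark 3

If $K+K_1+1\le c_0K_\varepsilon$, then (7) gives error at least $2\varepsilon^2$, a contradiction. Since $c_0K_\varepsilon\ge2$, we obtain $K+K_1\ge c_0K_\varepsilon/2$. If $K_1<c_0K_\varepsilon/4$, then $K\ge c_0K_\varepsilon/4$, and (6) is at most $C\varepsilon^2$.

For Remark 3, take $t>t^*$ and a worker included in the sum (8). It decodes the iterate within time $2t$. In a further $3t$, it finishes at least $t/\tau_i$ evaluations. In a further $4t$, it delivers at least $t/\tau_i^\uparrow$ packets. Since $B_\uparrow\le d$, the round ends within time $9t$.

Conversely, consider a round of length $t$. Each contributing worker has $\tau_i\le t$, $\lambda_i\le t$ and $d\tau_i^\downarrow\le10t$. It delivers at most $t/\tau_i^\uparrow$ packets of that round, each with count at most $\min\{S,t/\tau_i\}$. Since $B_\uparrow\ge d/\kappa$, the condition in (8) holds at $12\kappa t$.

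By time $t$ we thus have $K\le12\kappa t/t^*$ and $K_1\le t/(S\min_i\tau_i)$. Corollary 6 gives the stated lower bound. □

### A.8 Proof of Theorem 7

**Part (a).** In each round, select some workers that were heard and assign each to one relay that heard it. There are three ways to do so.

- If the sets $D_i$ are known, assign each heard worker to the first relay in $D_i$. The mean number selected is at least $N/2$.
- Use relay $1$ alone. The mean is at least $N/(3m)$.
- Consider only the first $\min\{N,\lfloor q/(4\lceil\log_2(N+1)\rceil)\rfloor\}$ workers. The relays speak in turn. Each lists those of these workers that it heard and that are not yet listed. The identities take at most $q/4$ bits, and the mean is at least $c\min\{N,q/\log N\}$.

Each relay writes its count and its sum, rounded without bias to the grid $(\sigma/\sqrt d)\mathbb Z^d$. Only nonempty sums incur a rounding error, which has variance at most $\sigma^2/4$.

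Let $N_1$ be the mean number selected per round and put $S=\lceil4\sigma^2/\varepsilon^2\rceil$. Keep the iterate fixed for $r=\lceil S/N_1\rceil$ rounds, and divide the total of the sums by $rN_1$. The total count is binomial. The estimate is therefore unbiased, with second moment at most $2\|\nabla f\|^2+2\sigma^2/S$.

The argument of Section A.6, including its treatment of overflow, shows that $\lceil20K_\varepsilon\rceil$ updates guarantee $\varepsilon$ with $O(\log(dT_1))$ bits per integer. Since $N_1\le N\le S$, this takes $O(T_1/N_1)$ rounds. The first rule gives the first claim, and the better of the other two gives the second.

**Reduction of (b) and (c).** Let $N_*$ be the minimum displayed in the part under consideration. We will show that, when $T\le T_1$, any $r$ consecutive rounds form an $rN_*$-safe interval. Here the queries of a round are ordered arbitrarily, and delivery sets already drawn belong to the fixed past of a test.

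This claim suffices. Take

$$J=\lfloor c_0K_\varepsilon\rfloor\ge1,\qquad r=\Big\lfloor\frac{c_0\sigma^2}{\varepsilon^2N_*}\Big\rfloor\ge1 .$$

If $T\le Jr$, then $T\le T_1$ and there are at most $H=NT\le T_1^2$ queries. Lemma 2 gives error at least $2\varepsilon^2$. Hence $T>Jr\ge cT_1/N_*$.

To prove the claim, consider a test within $r$ rounds. Fix $w$, apply (G4), and fix the enlarged seed. Each of at most $rN$ workers holds a sample $u+s\zeta_i$, which it ignores if its query lies outside the test. Let $\Pi$ be the board of these rounds. It has at most $rq$ bits and determines all queries.

If (9) holds with $S=rN_*$, then (G1) and (10) bound the probability of a hit by $1/10+He^{n/5-0.88n}\le1/2$. It remains to prove (9). Fix $u$. The left side of (9) is always at most $nrN$, so we need only treat the second term of each minimum.

**Comparing adjacent block sizes.** For $0\le k<\ell$, put

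$$X_k=\sum_{i:\,|D_i|=2^k}\zeta_i .$$

Workers with $D_i=\emptyset$ contribute zero to conditional means given $\Pi$. Also $\mathbb E\|X_{\ell-1}\|^2\le nrN/(3m)$. The triangle inequality therefore gives

$$\mathbb E\Big\|\mathbb E\Big[\sum_i\zeta_i\,\Big|\,\Pi\Big]\Big\|^2\le\ell^2\frac{nrN}m+2\ell^4\max_{k\ge1}\mathbb E\|\mathbb E[X_k-X_{k-1}\mid\Pi]\|^2. \tag{16}$$

Fix $k\ge1$. Attach worker $i$ to a block $V$ of size $2^k$ if $D_i$ is $V$ or one of its halves. Using extra randomness, also attach some unheard workers, so that

$$\mathbb P(D_i=\emptyset\text{ and }i\text{ is attached to }V)=\frac1{3m}.$$

This is possible because there are at most $m/2$ such blocks and $\mathbb P(D_i=\emptyset)>1/3$.

Let $\mathcal X$ record the block of every attached worker and the set $D_i$ of every other worker. For an attached worker, let $\theta_i=1$ if the left half of its block hears it, and $\theta_i=-1$ otherwise. Define $\theta_i'$ in the same way for the right half.

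Given $\mathcal X$, all these signs are independent and uniform, and independent of $\zeta$. The sum over attached workers

$$U=\sum_i\theta_i\theta_i'\zeta_i$$

differs from $X_k-X_{k-1}$ only by unheard workers. Thus $\mathbb E[U\mid\Pi]=\mathbb E[X_k-X_{k-1}\mid\Pi]$.

**Part (b).** Given $(\mathcal X,\zeta)$, the inputs of relays in left halves depend only on $\theta$, and those of relays in right halves depend only on $\theta'$. Each value of $\Pi$ corresponds to a product set. Hence $\theta$ and $\theta'$ remain independent given $(\mathcal X,\zeta,\Pi)$. Write $\mathbb E'$ for this conditional expectation.

We center the two sequences in opposite orders:

$$\tilde\theta_i=\theta_i-\mathbb E'[\theta_i\mid\theta_{<i}],\qquad\tilde\theta_i'=\theta_i'-\mathbb E'[\theta_i'\mid\theta'_{>i}],\qquad\tilde U=\sum_i\tilde\theta_i\tilde\theta_i'\zeta_i .$$

Put $\delta_i=1-\mathbb E'\tilde\theta_i^2$ and $\delta_i'=1-\mathbb E'(\tilde\theta_i')^2$. We have $\mathbb E'[\theta_j\tilde\theta_i]=0$ for $j<i$, and $\mathbb E'[\theta_j'\tilde\theta_i']=0$ for $j>i$. The $\tilde\theta_i$ are also centered and mutually orthogonal. Conditional independence gives $\mathbb E'\tilde U=0$ and

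$$\mathbb E'\langle U,\tilde U\rangle=\mathbb E'\|\tilde U\|^2=\sum_i(1-\delta_i)(1-\delta_i')\|\zeta_i\|^2 .$$

Consequently,

$$\|\mathbb E'U\|^2\le\mathbb E'\|U-\tilde U\|^2=\mathbb E'\|U\|^2-\sum_i(1-\delta_i)(1-\delta_i')\|\zeta_i\|^2 . \tag{17}$$

Now average over $\Pi$, keeping $(\mathcal X,\zeta)$ fixed. The first term on the right becomes $\sum_i\|\zeta_i\|^2$.

Note that $\delta_i=\mathbb E'(\mathbb E'[\theta_i\mid\theta_{<i}])^2$. By Pinsker's inequality, a sign with mean $a$ has relative entropy at least $a^2/2$ from a uniform sign. The chain rule then bounds the average of $\sum_i\delta_i$ by twice the mutual information between $\theta$ and $\Pi$. This is at most $2rq\log2$, and the same holds for $\sum_i\delta_i'$.

By (17) and Jensen's inequality,

$$\mathbb E\|\mathbb E[U\mid\Pi]\|^2\le3rq\,\mathbb E\max_i\|\zeta_i\|^2\le Crq(n+\log H)\le Cnrq .$$

Substitution into (16) proves (9).

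**Part (c).** For a one-shot protocol, $\nabla_u\log p_u(\Pi)$ is a sum of martingale differences, one for each round. Given the earlier board, a round depends only on its own workers. It therefore suffices to bound (16) for one round with the earlier board fixed.

Given $\mathcal X$, let $N_V$ be the number of workers attached to $V$. Let $b\ge0$ be the least integer with $4^b>\max_VN_V$. Label the workers of each $V$ with distinct nonzero pairs $(c_i,c_i')\in\mathbb F_2^b\times\mathbb F_2^b$. Generate their signs as

$$\theta_i=\bar\theta_i(-1)^{\langle a_V,c_i\rangle},\qquad\theta_i'=\bar\theta_i'(-1)^{\langle a_V',c_i'\rangle},$$

where the signs $\bar\theta_i,\bar\theta_i'$ and the vectors $a_V,a_V'\in\mathbb F_2^b$ are independent and uniform. This leaves the law of $(\theta,\theta')$ unchanged. Condition on $\mathcal X,\bar\theta,\bar\theta'$.

The message of each relay now depends on $\zeta$ and on just one of the vectors $a_V,a_V'$. Let $\Pi^*$ list, for every relay, its messages for all $2^b$ values of that vector. Then $\Pi^*$ is a function of $\zeta$ with at most $2^bq$ bits. Applying (G2) to the concatenation of the $\zeta_i$ gives

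$$\sum_i\mathbb E\|\mathbb E[\zeta_i\mid\Pi^*]\|^2\le2^{b+1}q .$$

The board is a function of $(\Pi^*,a,a')$, and

$$\mathbb E[U\mid\Pi^*,a,a']=\sum_i\theta_i\theta_i'\,\mathbb E[\zeta_i\mid\Pi^*].$$

Up to fixed signs, the products $\theta_i\theta_i'$ are distinct characters of $(a,a')$. They are therefore orthonormal, and they are independent of $\Pi^*$. Jensen's inequality gives $\mathbb E\|\mathbb E[U\mid\Pi]\|^2\le2q\,\mathbb E2^b$.

Finally, each $N_V$ is binomial with mean $4N/(3m)$, so

$$\mathbb E\max_VN_V\le\log\sum_V\mathbb Ee^{N_V}\le\ell+\frac{3N}m .$$

Hence $\mathbb E2^b\le C\sqrt{N/m+\ell}$. Substituting into (16), summing over at most $r$ rounds and using $d\le2n$ proves (9). □
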